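\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ball}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\artanh}{artanh}

\title{On the ensemble size in ensemble Kalman inversion\\ under inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Hanu and Weissmann for the ensemble Kalman inversion (EKI) with a $\log$-barrier requires the number $J$ of particles to exceed the parameter dimension $d$. We determine how far this requirement can be relaxed when the initial ensemble does not depend on the data. We consider linear forward maps with $K\ge2$ observations, where the Hessian of the regularisation term dominates that of the misfit. Without constraints, $K+1$ particles suffice. With box constraints and a non-diagonal regularisation matrix, $J>d$ can be necessary to reach a fixed accuracy for all data in the unit ball, as soon as $K\ge8\log d$. On average over data on the unit sphere, and in the worst case over problems of any dimension, the smallest attainable optimality gap is of order $J^{-2/(K-1)}$ under convex constraints. For boxes with a diagonal regularisation matrix it is of order $\min\{1,(\sqrt K/\log J)^3\}$, provided that $K$ is large and $J\le2^K$. All constants are absolute. For an explicit family of problems on a cube we also find the exact limit of the gap as $K\to\infty$. There, $e^{o(\sqrt K)}$ particles are asymptotically no better than the estimate zero.
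\end{abstract}

\section{Introduction}

The ensemble Kalman inversion (EKI) \cite{ILS,SS} calibrates a model to data by evolving a system of interacting particles. Much of its appeal comes from the fact that it can be run with far fewer particles than unknowns. The particles then search only the affine hull of the initial ensemble. For an unconstrained linear problem this need not cost anything, because the Tikhonov solutions for all possible data lie in one subspace whose dimension is at most the number of observations.

Hanu and Weissmann \cite{HW} incorporate convex inequality constraints through a $\log$-barrier acting on the ensemble mean. They precondition the barrier by the empirical covariance, so that the mean stays both in the feasible set and in the initial affine hull. Their main result \cite[Theorem~4.2]{HW} assumes $J>d$, while their two main experiments use $J=10$ particles in dimensions $d=99$ and $d=1024$. For $J\le d$ they point to the optimisation problem restricted to the affine hull \cite[Remark~4.3]{HW}. This leaves open how many particles are needed before the restricted problem resembles the original one.

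We answer this question with matching upper and lower bounds. Even for linear, well-conditioned problems and the best data-independent ensemble, the required size can grow faster than any polynomial in the number of observations.

\subsection{Literature overview}

The subspace property, and the lower bound by the best approximation that it implies, go back to \cite{ILS}. Tikhonov regularisation was added in \cite{CST}. For unconstrained linear problems, \cite{PS} relates the ensemble size to the low-rank approximation of the prior covariance, and \cite{HS} optimises the initial ensemble. Randomised variants that leave the initial subspace are studied in \cite{CHMW,EKO}. Constraints are treated in \cite{Albers,CSW,HV,HW}. We are not aware of earlier bounds on the ensemble size that is needed because of the constraints.

Our error measure is related to widths with a restriction on the approximant, see \cite{Kon,DPSW}. Solving a parametric convex problem on a net of parameters, as in the upper bound of Theorem~\ref{thm:convex}, is a familiar device \cite{GMLS}. The exponent $3$ that we find for boxes reflects the kink of the projection onto an interval. In fixed dimension it also appears in the squared widths of ReLU ridge functions \cite{SX}.

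For boxes we have to approximate a kernel by a bounded kernel of low rank, and we borrow two ideas from communication complexity. The lower bound passes from the rank to the trace norm and then symmetrises, following Razborov \cite{Raz}, see also \cite{She}. The upper bound reduces the rank by a random projection, as in \cite{LS}. The scale $\log J\approx\sqrt K$ at constant accuracy is what these methods give for matrices of gap-Hamming type. What we add is the connection to EKI, the sharp dependence on the accuracy over all boxes, and the exact limit in Theorem~\ref{thm:limit}.

\subsection{Preliminaries}

We consider the inverse problem $y=Au+\eta$ with $A\in\R^{K\times d}$ and $K\ge2$. After whitening the noise and absorbing the regularisation parameter into the symmetric positive definite matrix $C_0$, the Tikhonov potential is
\[
 \Phi_y(u)=\tfrac12\|Au-y\|^2+\tfrac12\langle u,C_0^{-1}u\rangle ,
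\]
with Hessian $H=A^TA+C_0^{-1}$. We write $\Sph$ and $\Ball$ for the unit sphere and the closed unit ball in $\R^K$. Integrals over $\Sph$ refer to the uniform probability measure. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $J\ge2$.

\subsection{Accuracy of an ensemble under constraints}

The feasible set is $\Omega=\{u\in\R^d: h_i(u)\le0,\ i=1,\dots,m\}$. We call $\cP=(A,C_0,\Omega)$ a \emph{problem} if the following holds.

\begin{assumption}\label{ass}
The functions $h_i$ are convex and continuously differentiable, and some point satisfies all constraints strictly. Moreover, $A^TA\preceq C_0^{-1}$.
\end{assumption}

In the variable $C_0^{-1/2}u$ the potential is then $1$-strongly convex and $2$-smooth. These problems are therefore among the most benign ones covered by \cite{HW}.

Let $u_*(y)$ be the minimiser of $\Phi_y$ over $\Omega$. For $v\in\Omega$, and for an affine space $\cS$ that meets $\Omega$, we set
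\[
 \gap_y(v)=\Phi_y(v)-\Phi_y(u_*(y)),\qquad D_y(\cS)=\min_{v\in\Omega\cap\cS}\gap_y(v).
\]
Proposition~\ref{prop:eki} shows that $D_y(\cS)$ is exactly the accuracy that the barrier EKI can reach from an ensemble with affine hull $\cS$. The best average accuracy with $J$ particles is
\[
 \cE_J(\cP)=\inf_{\cS}\int_\Sph D_y(\cS)\dd y ,
\]
where $\cS$ runs through the affine hulls of $J$ particles with strictly feasible mean. The ensemble may thus depend on $A$, $C_0$ and $\Omega$, but not on $y$. Finally, we define
\[
 \cE^{\rm conv}(J,K)=\sup_{\cP}\cE_J(\cP),\qquad
 \cE^{\rm box}(J,K)=\sup_{\cP:\ \Omega\text{ a box},\ C_0\text{ diagonal}}\cE_J(\cP).
\]
Both suprema run over problems with $K$ observations and any dimension $d$. Both classes are invariant under dilations of $\Omega$, so the choice $\|y\|=1$ only means that the gap is measured relative to $\|y\|^2$.

\subsection{Our contribution}

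Without constraints, $u_*(y)=H^{-1}A^Ty$, and hence $\cE_{K+1}(\cP)=0$. With constraints we prove the following, always under Assumption~\ref{ass} and for data-independent ensembles.
\begin{itemize}
\item The condition $J>d$ cannot be relaxed by a single particle. For $d\ge2$ and $K\ge8\log d$ there is a problem on $[0,1]^d$, with non-diagonal $C_0$, for which every ensemble with $J\le d$ leaves a gap of at least $1/256$ for some $y\in\Ball$ (Theorem~\ref{thm:threshold}).
\item $\cE^{\rm conv}(J,K)$ is of order $J^{-2/(K-1)}$, uniformly in $J$ and $K$ (Theorem~\ref{thm:convex}).
\item Our main result is that $\cE^{\rm box}(J,K)$ is of order $\min\{1,(\sqrt K/\log J)^3\}$, uniformly for large $K$ and $J\le2^K$ (Theorem~\ref{thm:box}).
\item For an explicit family of problems on a cube, and $\log J/\sqrt K\to\pi\sigma/2$, the best average gap converges to the value of a one-dimensional variational problem over functions of bandwidth $\sigma$ (Theorem~\ref{thm:limit}).
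\end{itemize}

Section~\ref{sec:eki} reduces the dynamics to the quantity $D_y(\cS)$. Section~\ref{sec:convex} treats general convex constraints, and Section~\ref{sec:box} treats boxes with diagonal regularisation. We conclude in Section~\ref{sec:conclusion}. Three approximation lemmas are proved in the appendix.

\section{Ensemble Kalman inversion with a barrier}\label{sec:eki}

Let $\bar u_t$ and $\widehat C(u_t)$ be the empirical mean and covariance of the particles $u_t^{(1)},\dots,u_t^{(J)}$. For a linear forward map, the scheme of \cite{HW} reads
\begin{equation}\label{eq:eki}
\begin{split}
 \frac{\mathrm du_t^{(j)}}{\mathrm dt}={}&-\widehat C(u_t)\Big[\nabla\Phi_y(u_t^{(j)})-(\rho_tA^TA+\beta_tC_0^{-1})(u_t^{(j)}-\bar u_t)\Big]\\
 &+\frac1{\tau_t}\widehat C(u_t)\sum_{i=1}^m\frac{\nabla h_i(\bar u_t)}{h_i(\bar u_t)} .
\end{split}
\end{equation}
The inflation factors $\rho_t,\beta_t\in[0,1]$ and the penalty parameter $\tau_t>0$ are continuous in $t$. The system is posed on the set of ensembles with strictly feasible mean. The next statement is essentially the linear case of the analysis in \cite{HW}. We include a proof for completeness.

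\begin{proposition}[attainable accuracy]\label{prop:eki}
Let $\cS$ be the affine hull of an initial ensemble with strictly feasible mean. Every solution of \eqref{eq:eki} satisfies $\gap_y(\bar u_t)\ge D_y(\cS)$ at all times. If $\tau_t=\tau$ is constant, then maximal solutions are global and
\[
 \lim_{t\to\infty}\gap_y(\bar u_t)\le D_y(\cS)+m/\tau .
\]
\end{proposition}

\begin{proof}
Put $H_t=(1-\rho_t)A^TA+(1-\beta_t)C_0^{-1}$, so that $0\preceq H_t\preceq H$. The covariance solves $\frac{\mathrm d}{\mathrm dt}\widehat C=-2\widehat CH_t\widehat C$. Writing $\widehat C(u_0)=BB^T$, we obtain
\[
 \widehat C(u_t)=B\Big(I+2\int_0^tB^TH_sB\dd s\Big)^{-1}B^T .
\]
The range of this matrix is the direction space of $\cS$. Hence $\bar u_t\in\Omega\cap\cS$, which proves the first claim.

For constant $\tau$, let $\Phi^b=\Phi_y-\tau^{-1}\sum_i\log(-h_i)$. This function is strongly convex, and its sublevel sets are compact sets of strictly feasible points. The mean solves $\frac{\mathrm d}{\mathrm dt}\bar u_t=-\widehat C(u_t)\nabla\Phi^b(\bar u_t)$, so $\Phi^b$ decreases and the solution is global. On the direction space of $\cS$, the covariance is bounded below by a positive multiple of $(1+t)^{-1}$. By strong convexity, $V(t)=\Phi^b(\bar u_t)-\min_\cS\Phi^b$ therefore satisfies $V'\le-aV/(1+t)$ for some $a>0$. Thus $\bar u_t$ converges to the minimiser of $\Phi^b$ on $\cS$. At this point $\Phi_y$ exceeds its minimum over $\Omega\cap\cS$ by at most $m/\tau$ \cite[Section~11.2]{BV}.
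\end{proof}

\begin{remark}\label{rem:admissible}
Every affine space of dimension at most $J-2$ lies in the affine hull of $J$ strictly feasible particles. Indeed, we can adjoin a strictly feasible point and span the enlarged space by particles close to that point. For upper bounds on $\cE_J$ it is therefore enough to construct affine spaces of dimension at most $J-2$.
\end{remark}

We also need to know how the solution and the residual $p(y)=y-Au_*(y)$ depend on the data.

\begin{lemma}[stability]\label{lem:stab}
Let $y,y'\in\R^K$ and $w=u_*(y)-u_*(y')$. Then $\langle w,Hw\rangle$ and $\gap_y(u_*(y'))$ are at most $\frac12\|y-y'\|^2$. Moreover, $p$ is $1$-Lipschitz and
\[
 \langle p(y)-p(y'),y-y'\rangle\ge\tfrac12\|y-y'\|^2 .
\]
\end{lemma}

\begin{proof}
By optimality, $\gap_y(v)\ge\frac12\langle v-u_*(y),H(v-u_*(y))\rangle$ for $v\in\Omega$. Since $H\succeq2A^TA$,
\[
 2\|Aw\|^2\le\langle w,Hw\rangle\le\gap_y(u_*(y'))+\gap_{y'}(u_*(y))=\langle y-y',Aw\rangle .
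\]
Hence $\|Aw\|\le\frac12\|y-y'\|$, and the right-hand side is at most $\frac12\|y-y'\|^2$. The claims on $p$ follow from these inequalities and $p(y)-p(y')=y-y'-Aw$.
\end{proof}

\section{Ensemble size under convex constraints}\label{sec:convex}

Both lower bounds of this section use the same construction. Given $x_1,\dots,x_d\in\Sph$ and $\delta>0$, let
\begin{equation}\label{eq:example}
 A=[x_1,\dots,x_d],\qquad C_0^{-1}=A^TA+2\,\mathbf 1\mathbf 1^T+\delta I,\qquad\Omega=[0,1]^d ,
\end{equation}
where $\mathbf 1$ is the vector of ones. Assumption~\ref{ass} holds. With $s(u)=\sum_iu_i$, expanding the squares gives, for $y\in\Sph$,
\begin{equation}\label{eq:squares}
 \Phi_y(u)=\frac38+\Big(s(u)-\frac14\Big)^2+\Big\|Au-\frac y4\Big\|^2+\frac14\sum_{i=1}^du_i\|x_i-y\|^2+\frac\delta2\|u\|^2 .
\end{equation}
All terms are nonnegative on $\Omega$. Inserting $u=\mathbf e_i/4$, where $\mathbf e_i$ is the $i$-th coordinate vector, yields
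\begin{equation}\label{eq:minvalue}
 \min_\Omega\Phi_y\le\frac38+\frac18\min_i\|x_i-y\|^2+\frac\delta{32}.
\end{equation}

\begin{theorem}[necessity of $J>d$]\label{thm:threshold}
Let $d\ge2$ and $K\ge8\log d$. There are a problem with $\Omega=[0,1]^d$ and data $y_0,\dots,y_d\in\Ball$ with the following property. If the affine hull $\cS$ of $J$ points meets $\Omega$, then $D_{y_j}(\cS)<1/256$ holds for at most $J$ of the $d+1$ indices $j$.
\end{theorem}

\begin{proof}
For $x\in\Sph$, the cap $\{x'\in\Sph:\langle x',x\rangle>1/2\}$ has measure at most $e^{-K/8}$. We can therefore choose $x_1,\dots,x_d\in\Sph$ successively with mutual distances at least $1$. We use \eqref{eq:example} with $\delta=1/8$ and set $y_0=0$ and $y_j=x_j$.

Call $j$ good if some $v^j\in\Omega\cap\cS$ has $\gap_{y_j}(v^j)<1/256$. For a good $j\ge1$, \eqref{eq:squares} and \eqref{eq:minvalue} give
\[
 \Big(s(v^j)-\frac14\Big)^2+\frac14\sum_{i\ne j}v_i^j<\frac1{128},
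 \qquad\text{and so}\qquad
 \Big\|v^j-\frac{\mathbf e_j}4\Big\|_1<\frac1{\sqrt{128}}+\frac2{32}<\frac3{16}.
\]
If $0$ is good, then $\|v^0\|_1<1/16$, because $\Phi_0(u)\ge s(u)^2$ and $\Phi_0(0)=0$. For indices that are not good, put $v^j=\mathbf e_j/4$ or $v^0=0$, respectively.

The matrix with columns $4(v^j-v^0)$ differs from the identity by less than $1$ in the $\ell^1$ operator norm, so it is invertible. Hence $v^0,\dots,v^d$ are affinely independent, and at most $J$ of them lie in $\cS$.
\end{proof}

The minimiser of the barrier problem over $\R^d$ has gap at most $m/\tau$. For $J\le d$ and $\tau>256m$, the conclusion of \cite[Theorem~4.2]{HW} therefore fails for one of these data, whatever the initial ensemble. We turn to the average over the sphere.

\begin{theorem}[convex constraints]\label{thm:convex}
For all $J,K\ge2$,
\[
 c\,J^{-2/(K-1)}\le\cE^{\rm conv}(J,K)\le C\,J^{-2/(K-1)} .
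\]
The lower bound holds already for a problem of the form \eqref{eq:example}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $\epsilon\le2$, a maximal $\epsilon$-separated subset of $\Sph$ is an $\epsilon$-net. Comparing volumes in the shell of radii $1\pm\epsilon/2$ bounds its size by $2K(1+2/\epsilon)^{K-1}\le(16/\epsilon)^{K-1}$. So there is a net with at most $J-1$ points and mesh at most $16(J-1)^{-1/(K-1)}$. We take the affine hull of the solutions $u_*(y')$ at these points and apply Lemma~\ref{lem:stab} and Remark~\ref{rem:admissible}.

\emph{Lower bound.} Let $r=\frac12(2J)^{-1/(K-1)}$. Fewer than $2J$ balls of radius $2r$ cannot cover the unit ball of $\R^{K-1}$, so that ball contains $2J$ points with mutual distances at least $2r$. Lifting them to a hemisphere gives points $y_1,\dots,y_{2J}\in\Sph$ with at least the same distances.

We use \eqref{eq:example} with an $(r/8)$-net $x_1,\dots,x_d$ of $\Sph$ and $\delta=r^2/8$. By \eqref{eq:minvalue}, $\min_\Omega\Phi_y\le3/8+r^2/128$ for all $y\in\Sph$. Call $y$ good if $D_y(\cS)<r^2/128$. By \eqref{eq:squares} and $r\le1/2$, there is then a point $v_y\in\Omega\cap\cS$ with
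\[
 s(v_y)>\frac3{16},\qquad\sum_{i:\ \|x_i-y\|\ge r}(v_y)_i<\frac1{16}.
\]
The sets $I_k=\{i:\|x_i-y_k\|<r\}$ are disjoint. Consider the matrix with entries $\sum_{i\in I_k}(v_{y_j})_i$, where $j$ and $k$ run over the indices of the good points. It is nonnegative, its diagonal entries exceed $1/8$, and the other entries of each row sum to less than $1/16$. It is therefore invertible, and the vectors $v_{y_j}$ are linearly independent. They lie in the span of $J$ particles, so at most $J$ of the $2J$ points are good.

The same holds for every rotation of $y_1,\dots,y_{2J}$. Averaging over rotations shows that the good data have measure at most $1/2$. Hence
\[
 \int_\Sph D_y(\cS)\dd y\ge r^2/256\ge2^{-12}J^{-2/(K-1)} .\qedhere
\]
\end{proof}

\begin{remark}[the role of feasibility]\label{rem:feas}
The solutions are close, on average, to a subspace of polynomial dimension. By Lemma~\ref{lem:stab}, the map $y\mapsto H^{1/2}u_*(y)$ is $1$-Lipschitz, so its Dirichlet energy on $\Sph$ is at most $K-1$. Spherical harmonics of degree greater than $n$ have eigenvalues at least $(n+1)(K-1)$. Truncation at degree $n$ thus gives a subspace of dimension at most $(K+1)^n$ with mean squared error at most $1/(n+1)$. The superpolynomial ensemble sizes in Theorems~\ref{thm:convex} and~\ref{thm:box} at fixed accuracy arise because the estimate has to lie in $\cS$ and in $\Omega$ at the same time.
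\end{remark}

\section{Ensemble size under box constraints with diagonal regularisation}\label{sec:box}

In \eqref{eq:example} the regularisation couples all coordinates. We now remove this coupling.

\subsection{A model problem}

We wish to recover a function $u:\Sph\to[-1,1]$ from its first moments. On $L^2(\Sph)$, let
\[
 Au=\sqrt K\int_\Sph u(\omega)\,\omega\dd\omega,\qquad
 \Phi_y(u)=\tfrac12\|Au-y\|^2+\tfrac12\|u\|_{L^2}^2,\qquad\Omega_\infty=\{|u|\le1\}.
\]
Then $(A^*y)(\omega)=\sqrt K\langle\omega,y\rangle$ and $AA^*=I$. For $y\in\Sph$ and uniform $\omega$, the variable $Z_K=\sqrt K\langle\omega,y\rangle$ has variance $1$ and density $\varrho_K(z)\propto(1-z^2/K)_+^{(K-3)/2}$. These densities converge locally uniformly to the standard normal density $\varrho$. For $K\ge16$ we have $\varrho_K(z)\le Ce^{-z^2/4}$ on $\R$ and $\varrho_K\ge c$ on $[-3,3]$. We denote the norm of $L^2(\varrho_K)$ by $\|\cdot\|_K$.

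Let $\clip$ be the projection onto $[-1,1]$. The optimality condition is $u=\clip(A^*(y-Au))$. For $y\in\Sph$ it is solved by
\begin{equation}\label{eq:profile}
 u(\omega)=f_K(\sqrt K\langle\omega,y\rangle),\qquad f_K(z)=\clip(\gamma z),
\end{equation}
where $\gamma+\E[Z_K\clip(\gamma Z_K)]=1$. The expectation lies in $[0,\gamma]$, so this equation has a solution $\gamma\in[1/2,1]$.

To obtain a finite-dimensional problem $\cP_K$, we partition $\Sph$ into finitely many cells of positive measure and diameter at most $K^{-3}$, and restrict $\Phi_y$ to step functions. With the cell values as coordinates, $\Omega=[-1,1]^d$, the matrix $C_0$ is diagonal, and Assumption~\ref{ass} holds. The minimiser \eqref{eq:profile} is $\sqrt K$-Lipschitz in $\omega$, and $\Phi_y$ is $3$-Lipschitz on $\Omega_\infty$. Therefore
\begin{equation}\label{eq:discr}
 0\le\min_\Omega\Phi_y-\min_{\Omega_\infty}\Phi_y\le3K^{-5/2},\qquad y\in\Sph .
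\end{equation}

We use the following facts on spherical harmonics \cite{DX}. The projection $P_k$ onto the harmonics of degree $k$ has a kernel $R_k(\langle\omega,y\rangle)$. The functions $R_k(z/\sqrt K)$ are the orthogonal polynomials of $\varrho_K$. Their squared norms are the dimensions $N_k=\operatorname{rank}P_k$, which are nondecreasing in $k$ and satisfy
\begin{equation}\label{eq:dim}
 N_k\ge\binom{k+K-2}{k}\ge\Big(\frac{K-1}k\Big)^k .
\end{equation}
For $-1<t<1$, the Poisson kernel
\begin{equation}\label{eq:poisson}
 \sum_{k\ge0}t^kR_k(\langle\omega,y\rangle)=\frac{1-t^2}{(1-2t\langle\omega,y\rangle+t^2)^{K/2}}
\end{equation}
is a probability density in $\omega$.

\subsection{Lower bound}

Let $\cS$ be the affine hull of $J$ step functions, and suppose that it meets $\Omega$. Let $v_y$ minimise $\Phi_y$ over $\Omega\cap\cS$. It depends continuously on $y$. For independent uniform $\omega,y\in\Sph$, we define the \emph{profile} $F$ of $\cS$ and its coefficients by
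\[
 F(z)=\E\big[v_y(\omega)\,\big|\,\sqrt K\langle\omega,y\rangle=z\big],\qquad
 b_k=\E\big[F(Z_K)R_k(Z_K/\sqrt K)\big].
\]
Then $|F|\le1$, and the component of $F$ of degree $k$ has squared norm $b_k^2/N_k$. The next lemma combines feasibility with the subspace property.

\begin{lemma}[growth bound]\label{lem:growth}
We have $\sum_k|b_k|\le\sqrt J$, and $g(t)=\sum_kb_kt^k$ satisfies
\[
 |g(t)|\le J^{2|t|/\pi}\qquad\text{for all }t\in\mathbb C\text{ with }|t|\le1 .
\]
\end{lemma}

\begin{proof}
Let $M$ be the integral operator on $L^2(\Sph)$ with kernel $v_y(\omega)$. Its range lies in the span of the $J$ particles, and its Hilbert--Schmidt norm is at most $1$. Its trace norm is thus at most $\sqrt J$. Since $b_k=\operatorname{tr}(MP_k)$ and $\sum_k\operatorname{sgn}(b_k)P_k$ is a contraction, the first claim follows. In particular, $g$ is continuous on the closed unit disc, where $|g|\le\sqrt J$.

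For $-1<t<1$, formula \eqref{eq:poisson} shows that $g(t)$ is an average of values $v_y(\omega)$. By feasibility, $|g(t)|\le1$ there.

The map $\tanh$ sends the strip $|\operatorname{Im}w|<\pi/4$ onto the open disc and the real axis onto $(-1,1)$. Hadamard's three-lines theorem, applied on each half of the strip, gives
\[
 |g(\tanh w)|\le(\sqrt J)^{4|\operatorname{Im}w|/\pi}.
\]
It remains to note that, for $|t|<1$,
\[
 |\operatorname{Im}\artanh t|=\frac12\arctan\frac{2|\operatorname{Im}t|}{1-|t|^2}\le\arctan|t|\le|t| .\qedhere
\]
\end{proof}

The lemma will force $F$ to be close to a polynomial of degree about $(\log J)^2/K$. The optimal profile $f_K$ has a kink, which keeps it away from such polynomials. Let $\Pi_n$ be the orthogonal projection in $L^2(\varrho_K)$ onto the polynomials of degree at most $n$.

\begin{lemma}[approximation of a kink]\label{lem:kink}
There is an absolute constant $c_0>0$ such that $\|f_K-\Pi_nf_K\|_K\ge c_0n^{-3/4}$ for $K\ge16$ and $1\le n\le K$.
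\end{lemma}

The proof is given in the appendix.

\begin{proposition}[lower bound]\label{prop:lower}
There is an absolute constant $K_0$ such that, for $K\ge K_0$, $2\le J\le2^K$ and every $\cS$ as above, the problem $\cP_K$ satisfies
\[
 \int_\Sph D_y(\cS)\dd y\ge c\min\Big\{1,\Big(\frac{\sqrt K}{\log J}\Big)^3\Big\}.
\]
\end{proposition}

\begin{proof}
Fix an integer $n_0\ge1$ with $2(2/3)^n\le\frac14c_0^2n^{-3/2}$ for all $n\ge n_0$, and put
\[
 \nu=\big\lceil\max\{\log J,\sqrt{n_0K}\}\big\rceil .
\]
We claim that for large $K$ there is an integer $n$ with
\begin{equation}\label{eq:tail}
 n_0\le n\le K,\qquad n\le\frac{C\nu^2}K,\qquad\|F-\Pi_nF\|_K^2=\sum_{k>n}\frac{b_k^2}{N_k}\le2\Big(\frac23\Big)^n .
\end{equation}

Suppose first that $\nu\le K/32$. We take $n=\lceil32\nu^2/K\rceil$, so that $n_0\le n\le\nu$. By Lemma~\ref{lem:growth}, $|g(t)|\le e^{\nu|t|}$. For $1\le k\le\nu$, Cauchy's estimate on the circle of radius $k/\nu$ gives $|b_k|\le(e\nu/k)^k$. Together with \eqref{eq:dim}, this yields
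\[
 \frac{b_k^2}{N_k}\le\Big(\frac{e^2\nu^2}{k(K-1)}\Big)^k\le2^{-k},\qquad n<k\le\nu .
\]
The terms with $k>\nu$ sum to at most $J/N_\nu\le(e/16)^\nu\le2^{-n}$. This proves \eqref{eq:tail} in the first case.

If $\nu>K/32$, we take $n=K$. For large $K$ we have $N_K\ge\binom{2K-2}K\ge3^K$. The sum in \eqref{eq:tail} is then at most $J/N_K\le(2/3)^K$, and the claim holds again.

By Lemma~\ref{lem:kink}, \eqref{eq:tail} and the choice of $n_0$,
\[
 \|F-f_K\|_K\ge\|f_K-\Pi_nf_K\|_K-\|F-\Pi_nF\|_K\ge\tfrac12c_0n^{-3/4}.
\]
Strong convexity on $\Omega_\infty$, \eqref{eq:discr} and Jensen's inequality now give
\begin{align*}
 \int_\Sph D_y(\cS)\dd y&\ge\tfrac12\,\E\big|v_y(\omega)-f_K(\sqrt K\langle\omega,y\rangle)\big|^2-3K^{-5/2}\\
 &\ge\tfrac12\|F-f_K\|_K^2-3K^{-5/2}\ge\tfrac18c_0^2n^{-3/2}-3K^{-5/2}.
\end{align*}
Since $n\le K$, the last term is absorbed for large $K$. The result follows from $n\le C\nu^2/K$.
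\end{proof}

\subsection{Upper bound}

We need two lemmas, whose proofs are in the appendix. The first reduces the dimension of a space of ridge polynomials. The second approximates the projection onto an interval without leaving that interval.

\begin{lemma}[rank reduction]\label{lem:rank}
Let $N\ge1$ and $0<\epsilon\le1/2$. There is a linear space $V$ of functions on $\Ball$, containing the constants and with $\dim V\le CNK\epsilon^{-2}\log(N/\epsilon)$, that has the following property. For every $\omega\in\Sph$ and every real polynomial $Q(t)=\sum_{k\le N}q_kt^k$, some $\phi\in V$ satisfies
\[
 \sup_{x\in\Ball}|\phi(x)-Q(\langle\omega,x\rangle)|\le\epsilon\sum_k|q_k| .
\]
\end{lemma}

\begin{lemma}[feasible approximation]\label{lem:feasible}
For every integer $n\ge2$ there is a linear space $V$ of functions on $\Ball$, with $\dim V\le Ke^{Cn}$, that has the following property. Let $I$ be a closed interval meeting $[-1,1]$, let $f$ be the projection onto $I$, and let $\omega\in\Sph$. Then some $\phi\in V$ takes values in $I$ and satisfies, for $x\in\Ball$ and $t=\langle\omega,x\rangle$,
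\[
 |\phi(x)-f(t)|^2+|f(t)-t|\,|\phi(x)-f(t)|\le\frac C{n^4}+\frac C{n^2(1+n\operatorname{dist}(t,\partial I))^2}.
\]
\end{lemma}

\begin{proposition}[upper bound]\label{prop:upper}
Let $\cP$ be a problem in which $\Omega$ is a box and $C_0$ is diagonal. For $2\le J\le2^K$,
\[
 \cE_J(\cP)\le C\min\Big\{1,\Big(\frac{\sqrt K}{\log J}\Big)^3\Big\}.
\]
\end{proposition}

\begin{proof}
Rescaling the coordinates, we may assume that $C_0=I$. Then $\|A\|\le1$ and $H\preceq2I$, and the columns $a_i$ of $A$ satisfy $\sum_i\|a_i\|^2\le K$. Let $n$ be an integer with $\sqrt K\le n\le K$.

\emph{Step 1: the residual does not concentrate.} Let $y$ be uniform on $\Sph$. We show that, for every $\omega\in\Sph$ and every interval $T$ of length $1/n$,
\begin{equation}\label{eq:anti}
 \mathbb P\big(\langle\omega,p(y)\rangle\in T\big)\le12\sqrt K/n .
\end{equation}
Let $R\in[0,1]$ be independent of $y$ with density $Kr^{K-1}$. Then $Ry$ is uniform on $\Ball$, and $R\ge1-1/K$ with probability at least $1/2$. On this event $\|p(Ry)-p(y)\|\le1/n$. The probability in \eqref{eq:anti} is therefore at most $2\,\mathbb P(\langle\omega,p(Ry)\rangle\in T')$, where $T'$ is an interval of length $3/n$. By Lemma~\ref{lem:stab}, $\langle\omega,p\rangle$ grows with slope at least $1/2$ along every line in direction $\omega$. Each such line thus meets $\{\langle\omega,p\rangle\in T'\}$ in a set of length at most $6/n$. The ratio of the volumes of the unit balls in $\R^{K-1}$ and $\R^K$ is at most $\sqrt K$, and \eqref{eq:anti} follows.

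\emph{Step 2: construction of the subspace.} The optimality condition says that $u_*(y)$ is the projection of $A^Tp(y)$ onto the box. Put $x=p(y)-p(0)$, which lies in $\Ball$. For $a_i\neq0$, let $\omega_i=a_i/\|a_i\|$ and $t_i=\langle\omega_i,x\rangle$. Then
\[
 u_*(y)_i=\langle a_i,p(0)\rangle+\|a_i\|f_i(t_i),\qquad
 \partial_i\Phi_y(u_*(y))=\|a_i\|\big(f_i(t_i)-t_i\big).
\]
Here $f_i$ is the projection onto the interval $I_i$ obtained by shifting and rescaling the $i$-th side of the box.

If $a_i=0$, or if $I_i$ misses $[-1,1]$, then $u_*(y)_i$ is the same for all $y\in\Sph$, and we let $v(y)_i$ be this constant. For the remaining indices we take $\phi_i$ from Lemma~\ref{lem:feasible} and set
\[
 v(y)_i=\langle a_i,p(0)\rangle+\|a_i\|\phi_i(x).
\]
The points $v(y)$ are feasible. Expanding all $\phi_i$ in one basis of $V$ shows that they lie in an affine space of dimension at most $\dim V$. Since $K\le n^2$, we have $\dim V+2\le e^{C_1n}$ with an absolute constant $C_1\ge1$.

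\emph{Step 3: the gap.} Expanding $\Phi_y$ at $u_*(y)$ and summing over the remaining indices, we get
\[
 \gap_y(v(y))\le\sum_i\|a_i\|^2\Big(|\phi_i(x)-f_i(t_i)|^2+|f_i(t_i)-t_i|\,|\phi_i(x)-f_i(t_i)|\Big).
\]
Splitting the line into intervals of length $1/n$ and using \eqref{eq:anti} gives
\[
 \E\big(1+n\operatorname{dist}(t_i,\partial I_i)\big)^{-2}\le C\sqrt K/n .
\]
By Lemma~\ref{lem:feasible}, $\E\gap_y(v(y))\le CK^{3/2}n^{-3}$.

Finally, let $n=\lfloor(\log J)/C_1\rfloor$, which is at most $K$. If $n\ge\sqrt K$, the claim follows from the above and Remark~\ref{rem:admissible}. Otherwise $\sqrt K/\log J\ge c$, and the bound $\gap_y(u_*(0))\le1/2$ of Lemma~\ref{lem:stab} suffices.
\end{proof}

\subsection{Main result and exact limit}

Propositions~\ref{prop:lower} and~\ref{prop:upper} together prove our main result.

\begin{theorem}[box constraints]\label{thm:box}
There are absolute constants $c,C,K_0>0$ such that, for $K\ge K_0$ and $2\le J\le2^K$,
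\[
 c\min\Big\{1,\Big(\frac{\sqrt K}{\log J}\Big)^3\Big\}\le\cE_J(\cP_K)\le\cE^{\rm box}(J,K)\le C\min\Big\{1,\Big(\frac{\sqrt K}{\log J}\Big)^3\Big\}.
\]
\end{theorem}

For $CK^{-3/2}\le\varepsilon\le c$, the smallest $J$ with $\cE^{\rm box}(J,K)\le\varepsilon$ therefore has $\log J$ of order $\sqrt K\,\varepsilon^{-1/3}$.

For $\cP_K$ we can describe the transition exactly. Let $\mathcal B_\sigma$ be the set of measurable functions $F:\R\to[-1,1]$ whose distributional Fourier transform is supported in $[-\sigma,\sigma]$, with no restriction if $\sigma=\infty$. By the Paley--Wiener--Schwartz and Phragm\'en--Lindel\"of theorems, a function $F:\R\to[-1,1]$ belongs to $\mathcal B_\sigma$, $\sigma<\infty$, if and only if it agrees almost everywhere with an entire function of exponential type at most $\sigma$. In that case $|F(z)|\le e^{\sigma|\operatorname{Im}z|}$ on $\mathbb C$. With a standard normal variable $Z$, put
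\[
 \Psi(F)=\tfrac12\big(1-\E[ZF(Z)]\big)^2+\tfrac12\E[F(Z)^2],\qquad\Psi_\sigma=\inf_{F\in\mathcal B_\sigma}\Psi(F).
\]

\begin{theorem}[exact limit]\label{thm:limit}
Let $0\le\sigma<\infty$, and let $J_K\ge2$ satisfy $\log J_K/\sqrt K\to\pi\sigma/2$ as $K\to\infty$. For the problems $\cP_K$ we have $\min_\Omega\Phi_y\to\Psi_\infty$, uniformly in $y\in\Sph$, and
\[
 \lim_{K\to\infty}\cE_{J_K}(\cP_K)=\Psi_\sigma-\Psi_\infty>0 .
\]
\end{theorem}

\begin{proof}
Define $\Psi^K$ like $\Psi$, with $Z_K$ in place of $Z$. Then $\Psi^K(F)$ is the value of $\Phi_y$ at the function $F(\sqrt K\langle\cdot,y\rangle)$. By dominated convergence, $\Psi^K\to\Psi$ uniformly on $\mathcal B_\infty$. The first claim follows from \eqref{eq:profile} and \eqref{eq:discr}. Once the limit is established, its positivity follows from Theorem~\ref{thm:box}.

\emph{Lower bound.} Take any sequence of ensembles of sizes $J_K$ with strictly feasible means. Let $F_K$ be their profiles, extended by zero to $\R$, and let $g_K$ be the corresponding power series. From $\|Av_y-y\|\ge|1-\langle y,Av_y\rangle|$ and Jensen's inequality we get
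\[
 \int_\Sph\Phi_y(v_y)\dd y\ge\Psi^K(F_K).
\]
Every subsequence has a further subsequence along which $F_K\to F$ weakly-$*$ in $L^\infty(\R)$. Along it, $\liminf\Psi^K(F_K)\ge\Psi(F)$. It remains to show that $F\in\mathcal B_\sigma$.

For real $\zeta$ and large $K$, formula \eqref{eq:poisson} gives
\[
 g_K(\zeta/\sqrt K)=\int F_K(z)\,\frac{1-\zeta^2/K}{(1-2\zeta z/K+\zeta^2/K)^{K/2}}\,\varrho_K(z)\dd z .
\]
The factor multiplying $F_K$ is a probability density. It converges pointwise to $\varrho(z-\zeta)$, and hence in $L^1$ by Scheff\'e's lemma. Thus $g_K(\zeta/\sqrt K)\to(F*\varrho)(\zeta)$. By Lemma~\ref{lem:growth} and Vitali's theorem, $F*\varrho$ extends to an entire function of modulus at most $e^{\sigma|\zeta|}$. Hence $F*\varrho\in\mathcal B_\sigma$. The Fourier transform of $\varrho$ is smooth and has no zeros, so $F\in\mathcal B_\sigma$.

\emph{Upper bound.} The class $\mathcal B_0$ consists of constants, so $\Psi_0=1/2=\Phi_y(0)$. This settles the case $\sigma=0$. For $\sigma>0$, dilating the argument shows that $\Psi_\sigma=\inf_{\sigma'<\sigma}\Psi_{\sigma'}$. Fix $\sigma'<\sigma$ and $F\in\mathcal B_{\sigma'}$, and set
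\[
 Q_K(t)=F\big(\sqrt K\artanh((1-1/K)t)\big)=\sum_{k\ge0}q_kt^k,\qquad\Lambda=e^{\pi\sigma'\sqrt K/4}.
\]
Then $|Q_K|\le1$ on $[-1,1]$. Since $|\operatorname{Im}\artanh|<\pi/4$ on the open unit disc, Cauchy's estimate gives $|q_k|\le\Lambda(1-1/K)^k$. Hence $\sum_k|q_k|\le K\Lambda$, and $\sum_{k>K^2}|q_k|\le1/K$ for large $K$.

We apply Lemma~\ref{lem:rank} with $N=K^2$ and $\epsilon=(K^2\Lambda)^{-1}$. Choosing a point $\omega_i$ in each cell, we obtain $\phi_i\in V$ with $|\phi_i(y)-Q_K(\langle\omega_i,y\rangle)|\le2/K$. Let $v(y)$ be the step function with values $\phi_i(y)/(1+2/K)$. These functions are feasible. They lie in a linear space of dimension at most $\Lambda^2$ times a polynomial in $K$, and this is at most $J_K-2$ for large $K$ because $\sigma'<\sigma$.

Finally, $Q_K(z/\sqrt K)\to F(z)$ locally uniformly, the cells have diameter $o(K^{-1/2})$, and $\E Z_K^2=1$. Therefore $v(y)-F(\sqrt K\langle\cdot,y\rangle)\to0$ in $L^2(\Sph)$, uniformly in $y$. It follows that $\Phi_y(v(y))\to\Psi(F)$ uniformly in $y$, and Remark~\ref{rem:admissible} completes the proof.
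\end{proof}

In particular, if $\log J=o(\sqrt K)$, the best average value of the potential tends to $\Phi_y(0)=1/2$. On $\cP_K$, an ensemble of polynomial size in $K$ is asymptotically no better than the estimate $u=0$, which ignores the data.

\begin{remark}[other initialisations]
By Proposition~\ref{prop:eki}, our lower bounds hold at all times and for all schedules of inflation and penalty. By conditioning, the averaged bounds hold in expectation for random ensembles independent of $y$, such as prior samples or their projections onto $\Omega$. The proofs only use that the estimate is feasible and lies in the affine hull of $J$ data-independent points. They therefore also cover restarts with fresh data-independent directions, if $J$ counts all particles and directions used. If the ensemble is selected from $N$ fixed candidates after seeing $y$, they hold with $NJ$ in place of $J$.
\end{remark}

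\section{Conclusion}\label{sec:conclusion}

Preconditioning the barrier by the empirical covariance confines the EKI to the intersection of the feasible set with the initial affine hull. We have determined the cost of this restriction for linear problems under Assumption~\ref{ass} and data-independent ensembles. At a small fixed average accuracy, the worst-case ensemble size grows from $K+1$ without constraints to $e^{\Theta(\sqrt K)}$ for boxes with diagonal regularisation, and to $e^{\Theta(K)}$ for general convex constraints. The hypothesis $J>d$ of \cite{HW} cannot be weakened in general.

These are worst-case statements, and particular problems may need far fewer particles. The examples behind the averaged lower bounds have dimension at least exponential in $K$, so they concern guarantees that are uniform in the discretisation. The ensembles in the upper bounds use full knowledge of the problem. Our lower bounds do not apply to schemes that leave the subspace in data-dependent directions, such as the componentwise projection or the unpreconditioned barrier of \cite{CSW}. In view of Remark~\ref{rem:feas}, it would be interesting to know how many particles those schemes need.

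\begin{thebibliography}{99}\small
\bibitem{Albers} D.~J. Albers, P.-A. Blancquart, M.~E. Levine, E.~Esmaeilzadeh Seylabi, and A.~Stuart. Ensemble Kalman methods with constraints. arXiv:1901.05668, 2019.
\bibitem{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem{CSW} N.~K. Chada, C.~Schillings, and S.~Weissmann. On the incorporation of box-constraints for ensemble Kalman inversion. arXiv:1908.00696, 2019.
\bibitem{CST} N.~K. Chada, A.~M. Stuart, and X.~T. Tong. Tikhonov regularization within ensemble Kalman inversion. \emph{SIAM J. Numer. Anal.}, 58, 2020.
\bibitem{CHMW} B.~Che, D.~Z. Huang, X.~Mao, and W.~Wang. Enhancing exploration in ensemble Kalman inversion via covariance inflation and projected dropout. arXiv:2611.19845, 2026.
\bibitem{DX} F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
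\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{DPSW} R.~DeVore, G.~Petrova, J.~W. Siegel, and P.~Wojtaszczyk. Constrained Kolmogorov widths. arXiv:2606.28587, 2026.
\bibitem{EKO} Ensemble Kalman optimisation: breaking the subspace property by randomisation. arXiv:2612.13136, 2026.
\bibitem{GMLS} J.~Giesen, J.~K. M\"uller, S.~Laue, and S.~Swiercy. Approximating concavely parameterized optimization problems. In \emph{Advances in Neural Information Processing Systems}, 2012.
\bibitem{HW} M.~Hanu and S.~Weissmann. On the ensemble Kalman inversion under inequality constraints. arXiv:2312.13804, 2023.
\bibitem{HS} R.~Harris and C.~Schillings. Accuracy boost in ensemble Kalman inversion via ensemble control strategies. arXiv:2503.11308, 2025.
\bibitem{HV} M.~Herty and G.~Visconti. Continuous limits for constrained ensemble Kalman filter. arXiv:1912.08406, 2019.
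\bibitem{ILS} M.~A. Iglesias, K.~J.~H. Law, and A.~M. Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems}, 29, 2013.
\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
\bibitem{Kon} V.~N. Konovalov. Estimates of Kolmogorov-type widths for classes of differentiable periodic functions. \emph{Mat. Zametki}, 35, 1984.
\bibitem{LS} T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank. In \emph{IEEE Conference on Computational Complexity}, 2009.
\bibitem{PS} F.~Parzer and O.~Scherzer. On convergence rates of adaptive ensemble Kalman inversion for linear ill-posed problems. arXiv:2104.10895, 2021.
\bibitem{Raz} A.~A. Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67, 2003.
\bibitem{SS} C.~Schillings and A.~M. Stuart. Analysis of the ensemble Kalman filter for inverse problems. \emph{SIAM J. Numer. Anal.}, 55, 2017.
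\bibitem{She} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem{SX} J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365, 2021.
\end{thebibliography}

\appendix
\section{Appendix: proofs of the approximation lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kink}]
On functions of $z=\sqrt K\langle\omega,y\rangle$, the operator $-\Delta_\Sph/K$ acts as
\[
 \cL G=-(1-z^2/K)G''+(1-1/K)zG' .
\]
It is symmetric in $L^2(\varrho_K)$, with
\[
 \langle G_1,\cL G_2\rangle_K=\int(1-z^2/K)G_1'G_2'\varrho_K\dd z .
\]
Its eigenvalue in degree $k$ is $k(k+K-2)/K$, which is at most $2n$ for $k\le n\le K$.

Let $\tilde f$ be the convolution of $f_K$ with an even mollifier supported in $[-\delta,\delta]$, where $\delta=n^{-1/2}$. It agrees with $f_K$ except within distance $\delta$ of the two kinks. Hence $\|f_K-\tilde f\|_K\le C\delta^{3/2}$ and $\|\cL\tilde f\|_K\le C\delta^{-1/2}$. It follows that
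\[
 \|\cL\Pi_nf_K\|_K\le\|\cL\tilde f\|_K+2n\|f_K-\tilde f\|_K\le Cn^{1/4}.
\]

Fix a smooth function $\psi$, supported in $[-1,1]$ and nondecreasing on $[-1,0]$, with $\psi(0)=1$. Let $z_0=1/\gamma\in[1,2]$ be the positive kink. For $0<h\le1$, put $\psi_h(z)=\psi((z-z_0)/h)$. Since $f_K'=\gamma$ on $(0,z_0)$ and $f_K'=0$ to the right of $z_0$,
\[
 \langle f_K,\cL\psi_h\rangle_K=\gamma\int_{z_0-h}^{z_0}(1-z^2/K)\psi_h'\varrho_K\dd z\ge c .
\]
On the other hand, $\|\psi_h\|_K\le Ch^{1/2}$ and $\|\cL\psi_h\|_K\le Ch^{-3/2}$. Therefore
\begin{align*}
 c&\le\langle f_K-\Pi_nf_K,\cL\psi_h\rangle_K+\langle\cL\Pi_nf_K,\psi_h\rangle_K\\
 &\le Ch^{-3/2}\|f_K-\Pi_nf_K\|_K+Cn^{1/4}h^{1/2}.
\end{align*}
Taking $h$ to be a small absolute multiple of $n^{-1/2}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\mathcal N$ be a net of $\Ball$ with mesh $\epsilon/(4N)$ and at most $(12N/\epsilon)^K$ points. For $x\in\Ball$, let $\hat x$ be a nearest point of $\mathcal N$.

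We use the Johnson--Lindenstrauss lemma \cite{JL} in the following form. For $\ell\ge2$ vectors of norm at most $1$, there is a linear map into a Euclidean space of dimension at most $C\epsilon^{-2}\log\ell$ that changes all their inner products by at most $\epsilon/2$. For $1\le k\le N$, let $T_k$ be such a map for the tensors $x^{\otimes k}$, $x\in\mathcal N$. Then
\[
 \big|\langle T_k\hat\omega^{\otimes k},T_k\hat x^{\otimes k}\rangle-\langle\omega,x\rangle^k\big|
 \le\frac\epsilon2+k\,\big|\langle\hat\omega,\hat x\rangle-\langle\omega,x\rangle\big|\le\epsilon .
\]
Let $V$ be spanned by the constants and the components of the maps $x\mapsto T_k\hat x^{\otimes k}$. The function $\phi(x)=q_0+\sum_{k\ge1}q_k\langle T_k\hat\omega^{\otimes k},T_k\hat x^{\otimes k}\rangle$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Write $f([-1,1])=[b-w,b+w]$. This interval is contained in $I$, and $w\le1$. Let $\xi\in[-\pi,\pi]$ be a random variable whose density is proportional to the Jackson kernel $(\sin(n\xi/2)/\sin(\xi/2))^6$. This is an even trigonometric polynomial of degree less than $3n$, and $\E|\xi|^j\le Cn^{-j}$ for $j\le4$ \cite[Chapter~7]{DL}. The formula
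\[
 Q(\cos\theta)=\E f(\cos(\theta+\xi))
\]
therefore defines a polynomial $Q$ of degree at most $3n$ with $|Q-b|\le w$ on $[-1,1]$.

Let $t=\cos\theta$, $T=\cos(\theta+\xi)$ and $\Delta=\operatorname{dist}(t,\partial I)$. Then $|T-t|\le|\xi|$ and $|\E T-t|\le\E(1-\cos\xi)\le Cn^{-2}$. The slope of $f$ is $0$ or $1$, and it equals $\mathbf 1_I(t)$ within distance $\Delta$ of $t$. Hence
\[
 |f(T)-f(t)-\mathbf 1_I(t)(T-t)|\le(|\xi|-\Delta)_+ .
\]
Since $\E(|\xi|-\Delta)_+\le\min\{\E|\xi|,\Delta^{-3}\E\xi^4\}$, we obtain
\begin{equation}\label{eq:jackson}
 |Q(t)-f(t)|\le Cn^{-2}\mathbf 1_I(t)+Cn^{-1}(1+n\Delta)^{-3}.
\end{equation}

By Bernstein's growth estimate \cite{DL}, a polynomial of degree at most $N$ that is bounded by $w$ on $[-1,1]$ is bounded by $(1+\sqrt2)^Nw$ on the unit circle. The absolute values of its coefficients thus sum to at most $(N+1)(1+\sqrt2)^Nw\le5^Nw$.

We apply Lemma~\ref{lem:rank}, with $N=3n$ and $\epsilon=n^{-4}5^{-3n}$, to the polynomial $(1-n^{-4})(Q-b)$, and add the constant $b$. This gives $\dim V\le Ke^{Cn}$ and a function $\phi\in V$ with
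\[
 |\phi(x)-b|\le w,\qquad|\phi(x)-Q(\langle\omega,x\rangle)|\le2n^{-4}.
\]
In particular, $\phi$ takes values in $I$. Finally, $|f(t)-t|$ vanishes for $t\in I$ and equals $\Delta\le2$ for $t\in[-1,1]\setminus I$. The claim now follows from \eqref{eq:jackson}.
\end{proof}

\end{document}
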